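# Online Learning of Quantum States with Quantum Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

An $n$-qubit state can be learned online with $O(n/\varepsilon^2)$ mistakes. The known learners store exponentially many numbers, although the state itself fits in $n$ qubits. We ask what a learner can do when its entire memory is a register of $S$ qubits.

If every measurement accepts with probability $0$ or $1$, the optimal number of mistakes is $\sqrt{2^n/S}$ up to factors polynomial in $n$, for all $S$ between $\mathrm{poly}(n)$ and $2^n$. A learner with $S$ classical bits needs $\Omega(2^n/S)$ mistakes. If the probabilities are only close to $0$ or $1$, the speedup disappears: $2^n/(S\,\mathrm{poly}(n))$ mistakes are necessary even with quantum memory. The same method shows that the classical tradeoff between memory and regret for prediction with expert advice remains optimal for quantum memory.

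## 1 Introduction

In online learning of quantum states, a learner is shown two-outcome measurements $E_1,E_2,\dots$ of an unknown $n$-qubit state $\rho$. It predicts each acceptance probability $\operatorname{Tr}(E_t\rho)$ and is then told that probability to within $\varepsilon/3$. Aaronson, Chen, Hazan, Kale and Nayak (2018) showed that the learner need be wrong by more than $\varepsilon$ only $O(n/\varepsilon^2)$ times. Their algorithms are classical and store matrices of exponential size.

One of their proofs suggests that far less memory might do. To analyze their postselection learner, they imagine it holding its hypothesis in an actual register of $O(n\varepsilon^{-2}\log(n/\varepsilon))$ qubits, and postselecting that register to agree with the feedback. This is only a thought experiment, since postselection is not a physical operation. It raises a question that seems not to have been studied: **how many mistakes must a physical learner make if all it keeps between rounds is $S$ qubits?**

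Call the data *sharp* if $\operatorname{Tr}(E_t\rho)\in\{0,1\}$ for all $t$. The measurements need not commute. For sharp data we determine the answer up to factors polynomial in $n$. Throughout, $0<\varepsilon\le 1/3$.

**Theorem 1.**

*(a) Let $10n^5\le S\le 2^n$. There is an $S$-qubit learner that makes $O\big(n^{5/2}\sqrt{2^n/S}\big)$ mistakes in expectation on sharp data. This holds for any number of rounds, even when the measurements are chosen adaptively.*

*(b) For every $S$-qubit learner and every $T\le\frac14\sqrt{2^n/S}$, there are sharp data of length $T$ on which the learner makes at least $T/4$ mistakes in expectation.*

On sharp data, a learner with $S$ classical bits needs $\Omega(2^n/S)$ mistakes, and has no finite mistake bound when $S=o(2^{n/2})$ (Corollary 6). So quantum memory gives at least a quadratic speedup. This resembles Grover's algorithm, although there is no oracle to query and each measurement is seen only once.

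The speedup does not extend to the general problem.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $S$-qubit learner and every $T\le c\,\varepsilon^3 2^n/(n^4S)$, there are a pure state $\rho$, diagonal projectors $E_1,\dots,E_T$, and feedback bits $b_t\in\{0,1\}$ with $|\operatorname{Tr}(E_t\rho)-b_t|\le\varepsilon/3$, on which the learner makes at least $T/4$ mistakes in expectation.*

We also treat the non-realizable case, where the feedback is arbitrary and the learner competes with the best state in hindsight.

**Theorem 3.** *For every $S$-qubit learner and every $T\ge2$, there are diagonal projectors and feedback bits on which the expected regret for $L_1$ loss is*
$$\Omega\!\left(\min\left\{T,\ \frac1{\log T}\sqrt{\frac{2^nT}{S+\log T}}\right\}\right).$$

With diagonal measurements and binary feedback, the problem is prediction with $d=2^n$ experts. For $\mathrm{polylog}(dT)\le S\le d$, Peng and Rubinstein (2023) achieve regret $\widetilde O(\sqrt{dT/S})$ with $S$ classical bits against any sequence fixed in advance. Theorem 3 is therefore tight up to logarithms for experts, and quantum memory does not improve that tradeoff. We do not prove upper bounds matching Theorem 2, or matching Theorem 3 for non-commuting measurements.

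Earlier work on memory in these problems concerns classical bits. Shamir (2014) and Srinivas, Woodruff, Xu and Zhou (2022) proved lower bounds by hiding one biased coordinate in independent random data. Theorem 3 extends the bound of the latter paper to qubits, up to logarithms. For matrices, Gong, Li, Wang and Zhang (2025) prove a memory bound of $\Omega(d^2)$ for learners that output their hypothesis. Buzaglo, Garber, Hazan and Shamir (2026) obtain nearly optimal regret for linear losses while storing $O(d)$ numbers. Lower bounds against quantum memory are known for the different problem of learning parities (Liu, Raz and Zhan, 2023; arXiv:2612.45339).

Our algorithm stores vectors as coherent states, as Arrazola and Lütkenhaus (2014) do in communication protocols. In this encoding the update $v\mapsto\sqrt E\,v$ needs no postselection, and a known vector can be added to $v$. Repeated additions make the amplitude on the unknown state grow linearly, as in Grover (1996). A recursive schedule of predictions keeps the other amplitudes small enough to store.

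For Theorems 2 and 3 the classical hard distribution does not suffice. We show that polylogarithmically many qubits detect its hidden coordinate in about $d^{2/3}$ rounds. Instead we let the hidden coordinate pause at random, on every time scale. A small memory must erase, on some time scale, what it accumulates about an ordinary coordinate. A pause of that length erases what it has accumulated about the hidden one too. The conclusion is in the spirit of Regev and Schiff (2008), who showed that a faulty oracle removes Grover's speedup.

### 1.1 Structure of the paper

Section 2 defines the model and reviews coherent states. Section 3 gives the learner. Section 4 proves the lower bounds for sharp data and shows why independent noise is not enough. Section 5 introduces pauses and derives Theorem 2. The remaining proofs are in the appendices.

## 2 Preliminaries and definitions

Write $d=2^n$. A measurement is a $d\times d$ matrix $E$ with $0\preceq E\preceq I$. The adjoint of a channel $\Phi$ is $\Phi^\dagger$. Mutual information is measured in nats.

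**Learners with bounded memory.** An *$S$-qubit learner* keeps $S\ge1$ qubits between rounds, and any classical data it keeps count toward $S$. In round $t$ it reads a classical description of $E_t$, outputs a prediction $y_t\in[0,1]$, reads the feedback $b_t$, and returns to $S$ qubits.

Within a round it may apply any physical operations, depending on $t$, with unlimited temporary workspace. It need not output a hypothesis state. An *$S$-bit learner* is defined in the same way with classical memory.

**Mistakes and regret.** In the realizable case, $\rho$ is fixed before the first round and $|b_t-\operatorname{Tr}(E_t\rho)|\le\varepsilon/3$. A *mistake* is a round with $|y_t-\operatorname{Tr}(E_t\rho)|>\varepsilon$. For sharp data, rounding $b_t$ gives the exact value, so we take $b_t\in\{0,1\}$.

In the non-realizable case, the regret for $L_1$ loss is
$$\sum_{t\le T}|y_t-b_t|-\min_\varphi\sum_{t\le T}|\operatorname{Tr}(E_t\varphi)-b_t|,$$
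where $\varphi$ ranges over $n$-qubit states. All our lower bounds use sequences fixed in advance.

**Coherent states.** A register with state space $\bigoplus_{m\ge0}\mathrm{Sym}^m(\mathbb C^d)$ holds a variable number of $n$-qubit *particles*. The subspace with at most $m$ particles has dimension at most $(d+1)^m$, so it fits in $m(n+1)$ qubits. The coherent state with *amplitude* $v\in\mathbb C^d$ is
$$|v\rangle_{\rm c}=e^{-\|v\|^2/2}\bigoplus_{m\ge0}\frac{v^{\otimes m}}{\sqrt{m!}} .$$
We use three standard facts (see Parthasarathy, 1992).

1. *Counting.* Measuring the number of particles gives a Poisson variable of mean $\|v\|^2$. It leaves each particle in the state $v/\|v\|$.
2. *Displacement.* For every $u\in\mathbb C^d$, there is a unitary that maps each $|v\rangle_{\rm c}$ to $|v+u\rangle_{\rm c}$, up to a phase.
3. *Filtering.* If $\|K\|\le1$, then $|v\rangle_{\rm c}\mapsto|Kv\rangle_{\rm c}\otimes|\sqrt{I-K^\dagger K}\,v\rangle_{\rm c}$ extends to an isometry that preserves the total number of particles. Discarding the second factor gives a channel taking $|v\rangle_{\rm c}$ to $|Kv\rangle_{\rm c}$.

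## 3 Learning Using Coherent States

Assume the data are sharp. Put $K_t=\sqrt{E_t}$ if $b_t=1$, and $K_t=\sqrt{I-E_t}$ if $b_t=0$. Fix a unit vector $\psi$ in the support of $\rho$. Then $K_t\psi=\psi$ for all $t$.

Let $s=\lfloor S/(10n^2)\rfloor$, and let $h$ be the least integer with $4^hs>2dn$. The assumption on $S$ gives $n\ge20$, $n^3\le s\le d$ and $1\le h<n$.

> **Algorithm 1.** Repeat the following *attempt* for as long as there are rounds.
>
> Empty the registers $R_0,\dots,R_h$. Choose $g\in\{\pm d^{-1/2}\}^d$ with four-wise independent uniform signs. Call Run$(h)$.
>
> **Run$(\ell)$:**
> 1. If $\ell=0$, displace every register by $\sqrt s\,g$. Test whether each has at most $8s$ particles, and end the attempt if one does not.
> 2. If $\ell>0$, call Run$(\ell-1)$ twice.
> 3. *Release* $R_\ell$. That is, count its particles and play rounds as follows until none is left.
>    - Measure each particle with Kraus operators $\sqrt{E_t}$ (outcome $1$) and $\sqrt{I-E_t}$ (outcome $0$). Predict the majority outcome.
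>    - On receiving $b_t$, discard the particles whose outcome was wrong. Filter all other registers by $K_t$.

A release is the halving algorithm (Littlestone, 1988) with particles as experts. When a release ends, it is likely that the filters have reduced the released amplitude to small norm. The same amplitude is a summand in every higher register, so those registers shrink without being measured. The component along $\psi$ never shrinks, and it doubles from one level to the next. Appendix B turns this into the following lemma.

**Lemma 4.** *Conditioned on everything before it, an attempt ends with probability at most $19/20$.*

*Proof of Theorem 1(a).* Each register holds at most $8s$ particles. The vector $g$ has a seed of $4n$ bits, namely a polynomial of degree at most three over $\mathbb F_{2^n}$. The position in the recursion takes at most $3n$ bits. The memory is thus at most $8sn(n+1)+7n\le S$ qubits.

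Every mistake removes at least half of the released particles, so a release causes at most $1+\log_2(8s)=O(n)$ mistakes. An attempt has fewer than $2^{h+1}$ releases, and $4^h\le8dn/s=O(n^3d/S)$. By Lemma 4, the expected number of attempts is at most $20$. ∎

## 4 Lower Bounds Using a Hidden Coordinate

An *$S$-qubit detector* reads vectors $x_1,\dots,x_T\in\{\pm1\}^d$. It starts in an $S$-qubit state $\sigma_0$, applies a channel $\Phi_{t,x_t}$ in round $t$, and finally accepts according to an operator $0\preceq\Pi\preceq I$.

In the *null distribution* all entries are independent and uniform. A *planted distribution* is specified by a bias $\mu\in(0,1]$ and a random *schedule* $\mathcal A\subseteq[T]$ of active rounds. We draw $\mathcal A$ and an independent uniform $j\in[d]$. Given these, the entries are independent. The entry $x_t(j)$ has mean $\mu$ for $t\in\mathcal A$, and all other entries are uniform.

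If $p_0$ and $p_1$ are the null and planted acceptance probabilities, the *advantage* is $|p_1-p_0|$.

**From learners to detectors.** Given $x_t$, draw a uniform bit $b_t$. Let $E_t$ be diagonal, with $i$th entry $b_t$ if $x_t(i)=1$ and $1-b_t$ otherwise. Run the learner on $(E_t,b_t)$, and round $y_t$ to a nearest bit $\hat y_t$.

Under the null distribution, $b_t$ is independent of $E_t$ and of the past, so $\Pr[\hat y_t\ne b_t]=1/2$. For each fixed $t$, some $S$-qubit detector accepts exactly when $\hat y_t\neq b_t$, since after round $t$ it need keep only that bit. Hence, if no detector has advantage above $\alpha$ on some input distribution, then under that distribution
$$\Pr[\hat y_t\ne b_t]\ge\tfrac12-\alpha\qquad\text{for every }t.\tag{1}$$

**Proposition 5.** *Let $\mu=1$ and $\mathcal A=[T]$. The advantage is at most $T\sqrt{S/d}$ with $S$ qubits, and at most $4\sqrt{TS/d}$ with $S$ bits.*

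The proof is in Appendix C. The quantum bound is a hybrid argument in the style of Bennett, Bernstein, Brassard and Vazirani (1997). The classical bound is a version of known results (Shamir, 2014; Braverman, Garg, Ma, Nguyen and Woodruff, 2016), included for comparison.

*Proof of Theorem 1(b).* Under this planted distribution the data are sharp for $\rho=|j\rangle\langle j|$. Apply (1) with $\alpha=1/4$, sum over $t$, and fix the data by averaging. ∎

**Corollary 6.** *On sharp data, an $S$-bit learner can be forced to make $T/4$ expected mistakes for any $T\le d/(256S)$. If $S\le c\sqrt d$ for a small absolute constant $c$, it can be forced to make $T/3$ expected mistakes for every $T$.*

*Proof.* The first claim follows from (1) and Proposition 5 in the same way.

The second uses Boolean Hidden Matching. Alice has $z\in\{0,1\}^d$. Bob has a perfect matching on $[d]$ and a bit $w_{ij}$ for each edge. They are promised that $z_i\oplus z_j\oplus w_{ij}$ is the same on all edges. For Bob to find this bit with error $1/3$, Alice must send $\Omega(\sqrt d)$ bits, even with shared randomness (Verbin and Yu, 2011, building on Gavinsky et al., 2007). Random masking and permutation show that the bound also holds on average over uniform inputs satisfying the promise.

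Take the state $d^{-1/2}\sum_i(-1)^{z_i}|i\rangle$ with $z$ uniform. In each round draw a fresh input for Bob, and let $E_t$ project onto the span of the vectors $|i\rangle+(-1)^{w_{ij}}|j\rangle$. These data are sharp, and the outcome determines the promised bit. Alice can simulate the first $t-1$ rounds and send the learner's memory to Bob. So the learner errs in round $t$ with probability at least $1/3$. ∎

Classical lower bounds of order $d/S$ use a constant bias $\mu<1$ with all rounds active. One might expect this independent noise to remove the quantum speedup. It does not (proof in Appendix D).

**Proposition 7.** *Let $\mu=1/2$ and $\mathcal A=[T]$. For large $n$, a detector with $O(n^2)$ qubits has advantage at least $0.9$ with $T=O(n\,d^{2/3})$.*

## 5 Lower Bounds Using Pauses on Every Time Scale

Fix $0<\gamma\le1/2$ and an integer $L\ge1$ with $2^L\ge T$. Let $B$ range over $\{1,2,4,\dots,2^{L-1}\}$, and put
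$$\pi_B=\frac{\gamma}{LB},\qquad \pi_0=1-\sum_B\pi_B .$$

The *$\gamma$-paused schedule* is generated from *decision times*, the first of which is $0$. At a decision time $t$ we make an independent choice.

- With probability $\pi_0$, round $t+1$ is active, and the next decision time is $t+1$.
- With probability $\pi_B$, rounds $t+1,\dots,t+B$ are inactive, and the next decision time is $t+B$.

A pause of length $B$ covering a given round has at most $B$ possible starting times. So each round is inactive with probability at most $\sum_BB\pi_B=\gamma$.

**Theorem 8.** *With bias $\mu$ and the $\gamma$-paused schedule, every $S$-qubit detector has advantage at most*
$$4\mu L\sqrt{\frac{TS}{\gamma d}}.$$

The proof is in Appendix E. Compared with the quantum bound of Proposition 5, the dependence on $T$ drops to $\sqrt T\log T$.

*Proof of Theorem 2.* A single hidden coordinate disagrees with the feedback during its pauses, so we plant several. Take $c\le 1$, so that $T\le d$. Set
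$$\mu=1,\qquad \gamma=\varepsilon/6,\qquad L=n,\qquad k=\lceil18(n+3)/\varepsilon\rceil .$$
Draw independent uniform coordinates $j_1,\dots,j_k$ and independent $\gamma$-paused schedules $\mathcal A_1,\dots,\mathcal A_k$. Starting from null data, overwrite $x_t(j_i)$ with $1$ whenever $t\in\mathcal A_i$.

To bound the advantage, add the $k$ coordinates one at a time. Once the earlier coordinates and schedules are fixed, their overwriting can be built into the detector's channels. Theorem 8 therefore applies at each step. The total advantage is at most $4kn\sqrt{TS/(\gamma d)}$, which is at most $1/8$ if $c$ is small enough.

Form $E_t$ and $b_t$ as in Section 4. Let $\rho$ be a pure state with the same diagonal as $\frac1k\sum_i|j_i\rangle\langle j_i|$. Then $|\operatorname{Tr}(E_t\rho)-b_t|$ is at most the fraction of schedules that are inactive in round $t$. By the Chernoff bound, this fraction exceeds $2\gamma=\varepsilon/3$ with probability at most $e^{-\gamma k/3}\le e^{-n-3}$. So with probability at least $7/8$ the feedback is valid in every round.

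By (1), for each $t$, the probability that all feedback is valid and $\hat y_t\ne b_t$ is at least $1/4$. In that event
$$|y_t-\operatorname{Tr}(E_t\rho)|\ge\tfrac12-\tfrac\varepsilon3>\varepsilon .$$
Summing over $t$ and averaging gives a valid instance with at least $T/4$ expected mistakes. ∎

Theorem 3 follows from Theorem 8 with one coordinate and a suitable bias (Appendix F).

## 6 Open Problems

Can $\mathrm{poly}(n)$ qubits give a mistake bound independent of $T$ when the data are not sharp? The difficulty is that a real-valued prediction may disturb the memory even when it is correct. How does the optimal bound pass from $\sqrt{2^n/S}$ to $2^n/S$ as the acceptance probabilities move away from $0$ and $1$? Finally, we have counted only memory. It would be useful to know the gate complexity of Algorithm 1 when the measurements are given as circuits.

## A Auxiliary Lemmas

The first lemma is a variance form of the random access code bound of Nayak (1999).

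**Lemma 9.** *Let $X_1,\dots,X_N$ be independent uniform signs, and let $\tau_X$ be a state of an $S$-qubit register $Q$. There are $f_i\ge0$ with $\sum_if_i\le2S$ such that, for every Hermitian $G$,*
$$\big(\operatorname{Tr}(G\,\mathbb E[X_i\tau_X])\big)^2\le f_i\operatorname{Tr}(G^2\,\mathbb E\tau_X).$$

*Proof.* Let $f_i=2I(X_i:Q)$. Independence and the chain rule give $\sum_iI(X_i:Q)\le I(X:Q)\le S\ln2$.

Measure $G$, call the outcome $Z$, and put $m=\mathbb E[X_i\mid Z]$. The left side is $(\mathbb E[Zm])^2\le\mathbb E[Z^2]\,\mathbb E[m^2]$. Pinsker's inequality and data processing give $\mathbb E[m^2]\le2I(X_i:Z)\le f_i$. ∎

We apply this to a detector's memory $\tau_u$ after round $u$. For a fixed coordinate $j$ and $t\le u$, define
$$\sigma_u=\mathbb E\,\tau_u,\qquad\sigma_u^{(t)}=\mathbb E[x_t(j)\,\tau_u],$$
with expectations under the null distribution. Note that $\operatorname{Tr}\sigma_u^{(t)}=0$.

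Let $F_u$ be the sum of the numbers $f_i$ belonging to the entries $x_t(j)$, $t\le u$. Let $J$ be any set of rounds up to $u$, let $|a_t|\le\mu$, and let $G$ be Hermitian. Lemma 9 and Cauchy–Schwarz give
$$\Big|\sum_{t\in J}a_t\operatorname{Tr}(G\sigma_u^{(t)})\Big|\le\mu\sqrt{|J|\,F_u\operatorname{Tr}(\sigma_uG^2)},\qquad\mathbb E_jF_u\le\frac{2S}d .\tag{2}$$
Here $G$ may depend on $j$.

The next lemma adds a remainder to the inequality $\Lambda(A)^{-1}\preceq\Lambda(A^{-1})$ of Choi (1974).

**Lemma 10.** *Let $\Lambda_i$ be unital completely positive maps, let $A_i\succeq I$, and let $(q_i)$ be a probability vector. Put $Y=\big(\sum_iq_i\Lambda_i(A_i)\big)^{-1}$. Then*
$$Y\preceq\sum_iq_i\Big[\Lambda_i(A_i^{-1})-\big(Y-\Lambda_i(A_i^{-1})\big)^2\Big].$$

*Proof.* Fix $i$ and write $\Lambda_i(X)=V^\dagger(X\otimes I)V$ with $V$ an isometry. Let $R=(A_i^{-1}\otimes I)V-VY$. Since $A_i\otimes I\succeq I\succeq VV^\dagger$,
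$$\Lambda_i(A_i^{-1})-2Y+Y\Lambda_i(A_i)Y=R^\dagger(A_i\otimes I)R\succeq R^\dagger VV^\dagger R=\big(\Lambda_i(A_i^{-1})-Y\big)^2 .$$
Average over $i$ and use $\sum_iq_iY\Lambda_i(A_i)Y=Y$. ∎

Pairing an observable with its inverse, as we do next, is suggested by Alberti's (1983) formula for the fidelity.

**Lemma 11.** *Let $\theta>0$, $A_T=I+\theta\Pi$ and $p_0=\operatorname{Tr}(\sigma_T\Pi)$. If $A_0\succ0$ and $\operatorname{Tr}(\sigma_0A_0)=1+\theta p$, then*
$$\theta(p_0-p)\le\theta^2+\operatorname{Tr}(\sigma_0A_0^{-1})-\operatorname{Tr}(\sigma_TA_T^{-1}).$$

*Proof.* Jensen's inequality gives $\operatorname{Tr}(\sigma_0A_0^{-1})\ge(1+\theta p)^{-1}\ge1-\theta p$. Also $A_T^{-1}\preceq I-\theta\Pi+\theta^2I$. Subtract. ∎

The last lemma justifies truncating coherent states.

**Lemma 12.** *Suppose that at each of at most $q$ moments in a process, conditioned on the classical history, a specified register is in a coherent state with $\|v\|^2\le4s$. At each such moment insert a test that aborts if the register has more than $8s$ particles. This changes the probability of any event by at most $2qe^{-s/2}$.*

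*Proof.* A Poisson variable of mean at most $4s$ exceeds $8s$ with probability at most $e^{4s(e-1)-8s}\le e^{-s}$. So one test changes such a coherent state by at most $2e^{-s/2}$ in trace distance.

Remove the tests one at a time, from first to last. When a test is removed, all earlier tests are already gone, so it acts on a state of the original process. The triangle inequality finishes the proof. ∎

## B Proof of Lemma 4

It suffices to treat an arbitrary finite horizon. First omit the tests in step 1. Conditioned on the classical history, the registers not being released are then in a product of coherent states. During a release we continue to track the amplitude of the released register by the rule $v\mapsto K_tv$. Call a release *bad* if it ends with $\|v\|^2>n$.

**A release is bad with probability at most $e^{-n}$.** Let $v_i$ be the tracked amplitude after $i$ rounds of the release, and let $\lambda_i=\|v_i\|^2$. The initial number of particles is Poisson with mean $\lambda_0$. After $i$ rounds, each survivor is in state $v_i/\|v_i\|$. It survives the next round independently with probability $\lambda_{i+1}/\lambda_i$.

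Take a unit-rate Poisson process on $[0,\infty)$, and count its points in $[0,\lambda_i]$. Given the counts so far, these points are independent and uniform. The adversary chooses $\lambda_{i+1}$ knowing only earlier predictions, which depend on the particles only through those counts. So these counts have the same joint law as the numbers of survivors.

The release can therefore end only when $\lambda_i$ is below the first point of the process. That point exceeds $n$ with probability $e^{-n}$.

Stop the attempt at the first bad release. There are fewer than $2^n$ releases, so this happens with probability at most $(2/e)^n<0.003$.

**Amplitudes stay small.** Consider a completed call Run$(\ell)$. Register $R_\ell$ starts the call empty, and its amplitude undergoes the same displacements and filters as every higher register. Hence the call maps the amplitude of a higher register by
$$v\mapsto Cv+r.$$
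Here $C$ is the product of the call's filters, so $\|C\|\le1$, and $r$ is the final tracked amplitude of $R_\ell$. If the release was not bad, then $\|r\|\le\sqrt n$.

Just before a displacement, the elapsed part of the current call Run$(\ell)$ consists of at most one completed call of each lower level. So the amplitude of $R_\ell$ has norm at most $\ell\sqrt n\le n^{3/2}\le\sqrt s$. After the displacement its squared norm is at most $4s$.

**The last release is unlikely to end.** Four-wise independence gives $\mathbb E|\psi^\dagger g|^2=1/d$ and $\mathbb E|\psi^\dagger g|^4\le3/d^2$. By the Paley–Zygmund inequality, $|\psi^\dagger g|^2\ge1/(2d)$ with probability at least $1/12$.

Register $R_h$ receives $2^h$ displacements, and $\psi^\dagger K_t=\psi^\dagger$ for every $t$. So for such a $g$, throughout the release of $R_h$,
$$\|v\|^2\ge|\psi^\dagger v|^2=4^hs\,|\psi^\dagger g|^2>n .$$
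This release cannot end unless it is bad. Without the tests, the attempt thus ends or is stopped with probability at most $11/12+0.003$.

Now restore the tests, of which there are at most $n2^n$. Lemma 12 applies to the stopped process and changes this probability by at most $2n2^ne^{-n^3/2}<0.001$. The total is below $19/20$. Whenever the actual attempt ends, the stopped one ends or is stopped, so the lemma follows. ∎

## C Proof of Proposition 5

**Quantum memory.** Fix $j$. Let $O_t$ be the acceptance operator for the memory after round $t$, when all later rounds are planted. Change the rounds from null to planted one at a time, starting with the last. The total change in acceptance probability is
$$\sum_t\operatorname{Tr}(O_t\sigma_t^{(t)}).$$
Since $0\preceq O_t\preceq I$, we may apply (2) with $J=\{t\}$ and $G=O_t-I/2$. Each term has absolute value at most $\frac12\sqrt{F_t}$. Averaging over $j$ gives the bound.

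**Classical memory.** Fix $j$ and $\theta>0$. Let $A_t(m)$ be $1$ plus $\theta$ times the planted acceptance probability from memory value $m$ after round $t$.

Fix the memory $m$ before round $t$. Let $P$ and $Q$ be the null and planted laws of the next value $m'$, and put
$$Z=\frac1{A_t(m')}-\frac1{A_{t-1}(m)},\qquad H=\sum_{m'}\big(\sqrt Q-\sqrt P\big)^2 .$$
Then $|Z|\le1$ and $\mathbb E_QZ=\mathbb E_Q[A_tZ^2]\ge\mathbb E_QZ^2$. The identity $Q-P=2\sqrt Q(\sqrt Q-\sqrt P)-(\sqrt Q-\sqrt P)^2$ gives
$$\mathbb E_QZ-\mathbb E_PZ\le\mathbb E_QZ^2+2H .$$
Hence $\mathbb E_PZ\ge-2H$.

Next, $H\le\sum(Q-P)^2/P$. Apply Lemma 9 to $x_t$ with $m$ fixed and $G=Q/P-1$. This gives $\mathbb E_jH\le2S/d$.

Average over the null law of $m$, sum over $t$, and apply Lemma 11. We obtain $\theta(p_0-p_1)\le\theta^2+4TS/d$. Take $\theta=2\sqrt{TS/d}$, and repeat with $I-\Pi$ in place of $\Pi$. ∎

## D Proof of Proposition 7

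We sense the bias through small rotations, an idea used by Aaronson and Drucker (2011). For a large constant $C$, put
$$B=\lceil Cd^{1/3}\ln d\rceil,\qquad\Delta=3\sqrt{B\ln d},\qquad a=\frac1{20\Delta\sqrt d},\qquad P=\Big\lfloor\frac{B^2}{10\Delta^2}\Big\rfloor .$$
Use one register with amplitude in $\mathbb C^d\otimes\mathbb C^2$, initially empty. Run $P$ phases of $2B$ rounds each, so that $T=O(nd^{2/3})$.

- In each of the first $B$ rounds of a phase, displace by $a\,x_t\otimes e_1$.
- In each of the last $B$ rounds, rotate the $i$th copy of $\mathbb C^2$ through the angle $\frac\pi B\big(x_t(i)-\frac12\big)$, for every $i$.
- End the phase by filtering onto $\mathbb C^d\otimes e_1$.

Accept if the register finally contains a particle.

Let $z_i$ and $z_i'$ be the sums of coordinate $i$ over the two halves of a phase. The phase acts by
$$v_i\mapsto(v_i+az_i)\sin(\pi z'_i/B).$$
By Hoeffding's inequality, with probability $1-o(1)$ all partial sums within all half-phases are within $\Delta$ of their means. Fix such an input.

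For an unbiased coordinate, the sine has absolute value at most $\pi\Delta/B\le1/2$. Its amplitude therefore never exceeds $2a\Delta$ in norm. Together these coordinates contribute at most $1/100$ to $\|v\|^2$.

For the planted coordinate, $z_j\ge B/4$, and each sine is at least $1-\pi^2\Delta^2/(2B^2)$. Any product of at most $P$ such sines exceeds $1/2$. So its final amplitude is at least $PaB/8$, and its amplitude never exceeds $PaB$. Since $PaB=\Theta(C^{3/2})$, we can choose $C$ so that the final amplitude is at least $3$.

The detector thus accepts with probability at most $1/100$ in the null case, and at least $1-e^{-9}$ in the planted case. Throughout, $\|v\|^2=O(1)$. By Lemma 12 with $s=4n$, testing after each displacement changes these probabilities by $o(1)$. The truncated register has $O(n^2)$ qubits. ∎

## E Proof of Theorem 8

Fix $j$ and $\theta>0$. Extend the detector by identity channels after round $T$. Let $\mathcal N_{u,u'}$ be the channel for rounds $u+1,\dots,u'$, averaged over null inputs. Let $\mathcal P_t$ be the channel for round $t$, averaged over an active input. An active input has density $1+\mu x_t(j)$ relative to a null one, so
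$$\mathcal P_t(\sigma_{t-1})=\sigma_t+\mu\,\sigma_t^{(t)}.\tag{3}$$

**The potential.** Put $A_t=I+\theta\Pi$ for $t\ge T$. For $t<T$, define
$$A_t=\pi_0\,\mathcal P_{t+1}^\dagger(A_{t+1})+\sum_B\pi_B\,\mathcal N_{t,t+B}^\dagger(A_{t+B}).$$
This is the final observable evolved backward, under the planted distribution, to a decision time $t$. In particular $I\preceq A_t\preceq(1+\theta)I$. Also $\operatorname{Tr}(\sigma_0A_0)=1+\theta p_{1,j}$, where $p_{1,j}$ is the planted acceptance probability given $j$. Define
$$Y_t=A_t^{-1},\qquad\phi_t=\operatorname{Tr}(\sigma_tY_t),$$
$$G_{u,B}=Y_u-\mathcal N_{u,u+B}^\dagger(Y_{u+B}),\qquad D_{u,B}=\operatorname{Tr}(\sigma_uG_{u,B}^2).$$
For $u\ge T$ we have $\phi_u=\phi_T$ and $G_{u,B}=0$.

Apply Lemma 10 to the recursion for $A_t$, and drop the square belonging to the active term. Taking the trace against $\sigma_t$ and using (3) gives
$$\phi_t\le\pi_0\phi_{t+1}+\sum_B\pi_B\phi_{t+B}+\pi_0\mu\operatorname{Tr}\big(Y_{t+1}\sigma_{t+1}^{(t+1)}\big)-\sum_B\pi_BD_{t,B}.$$
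The first two terms are the expected value of $\phi$ at the next decision time.

Let $w_t$ be the probability that $t$ is a decision time. Then $w_0=1$. For $t\ge1$, time $t$ is a decision time whenever round $t$ is active, so $w_t\ge1-\gamma\ge1/2$. Sum the last inequality over the decision times below $T$, and take expectations. With $a_t=w_{t-1}\pi_0\mu\in[0,\mu]$, we get
$$\phi_0-\phi_T\le\sum_{t=1}^Ta_t\operatorname{Tr}\big(Y_t\sigma_t^{(t)}\big)-\sum_{u=0}^{T-1}\sum_B\frac{\gamma}{2LB}\,D_{u,B}.\tag{4}$$

**Splitting the first sum by time scale.** For $t\le u$, the inputs after round $u$ are independent of $x_t(j)$. So $\sigma_{u+B}^{(t)}=\mathcal N_{u,u+B}(\sigma_u^{(t)})$, and
$$\operatorname{Tr}\big(Y_u\sigma_u^{(t)}\big)-\operatorname{Tr}\big(Y_{u+B}\sigma_{u+B}^{(t)}\big)=\operatorname{Tr}\big(G_{u,B}\sigma_u^{(t)}\big).\tag{5}$$

Choose a shift $r$ uniformly from $\{0,\dots,2^L-1\}$. For $0\le\ell\le L$, let $u_\ell(t)$ be the least $u\ge t$ with $u\equiv r\pmod{2^\ell}$. Then $u_0(t)=t$. The next point $u_{\ell+1}(t)$ is either $u_\ell(t)$ or $u_\ell(t)+2^\ell$, and it depends on $t$ only through $u_\ell(t)$. Telescope each term $\operatorname{Tr}(Y_t\sigma_t^{(t)})$ along $u_0(t),\dots,u_L(t)$, using (5).

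Consider level $\ell<L$, and write $B=2^\ell$. At most $B$ rounds $t$ share a given value $u=u_\ell(t)$. By (2) and (5), their total contribution at this level is at most
$$\mu\sqrt{BF_uD_{u,B}}.$$
Each $u$ is congruent to $r$ modulo $B$ with probability $1/B$.

What remains after telescoping is
$$\Xi=\sum_{t=1}^Ta_t\operatorname{Tr}\big(Y_{u_L(t)}\,\sigma_{u_L(t)}^{(t)}\big).$$
Since $2^L\ge T$, the point $u_L(t)$ takes at most two values, and these do not depend on $j$. The matrices $\sigma_u^{(t)}$ are traceless, so we may replace $Y_u$ by $Y_u-I$, which has norm at most $\theta$. By (2), for each $r$,
$$\mathbb E_j\,\Xi\le2\mu\theta\sqrt{2TS/d}.\tag{6}$$

Averaging over $r$, we obtain
$$\sum_{t=1}^Ta_t\operatorname{Tr}\big(Y_t\sigma_t^{(t)}\big)\le\mathbb E_r\,\Xi+\sum_{u=1}^{T-1}\sum_B\mu\sqrt{\frac{F_uD_{u,B}}B}.\tag{7}$$

**The pauses pay for each scale.** By the inequality of arithmetic and geometric means,
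$$\mu\sqrt{\frac{F_uD_{u,B}}B}\le\frac{\gamma}{2LB}\,D_{u,B}+\frac{\mu^2L}{2\gamma}\,F_u .$$
Substitute this and (7) into (4). The terms $D_{u,B}$ are absorbed by the negative sum in (4). There are $L$ values of $B$, so averaging over $j$ with (2) and (6) gives
$$\mathbb E_j[\phi_0-\phi_T]\le\kappa+2\mu\theta\sqrt{2TS/d},\qquad\kappa=\frac{\mu^2L^2TS}{\gamma d}.$$

Lemma 11, averaged over $j$, now yields
$$p_0-p_1\le\theta+\frac\kappa\theta+2\mu\sqrt{2TS/d}.$$
Take $\theta=\sqrt\kappa$. The last term is at most $2\sqrt\kappa$, because $L^2/\gamma\ge2$. Hence $p_0-p_1\le4\sqrt\kappa$. Replacing $\Pi$ by $I-\Pi$ bounds $p_1-p_0$ in the same way. ∎

## F Proof of Theorem 3

Put
$$L=\lceil\log_2T\rceil,\qquad S'=S+L+1,\qquad\mu=\min\Big\{1,\ \frac1{100L}\sqrt{\frac d{TS'}}\Big\}.$$
It suffices to give a distribution on inputs with expected regret $\Omega(\mu T)$.

Generate $E_t$ and $b_t$ as in Section 4. This time let $\hat y_t$ be a random bit with mean $y_t$, which preserves the expected $L_1$ loss. Define
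$$W=\frac T2-\#\{t:\hat y_t\ne b_t\}.$$
A detector with $S'$ qubits can run the learner and compute $W$. Under the null distribution, $W$ has mean $0$ and variance $T/4$.

Suppose first that $\mu\sqrt T<100$. Under the null distribution, the losses of two basis states are independent $\mathrm{Bin}(T,1/2)$ variables. Their minimum has mean $T/2-\Omega(\sqrt T)$. So the expected regret is $\Omega(\sqrt T)=\Omega(\mu T)$.

Now suppose that $\mu\sqrt T\ge100$. Plant one coordinate with bias $\mu$ and the $\frac12$-paused schedule. By Chebyshev's inequality, the event $W>\mu T/16$ has null probability at most $64/(\mu^2T)<0.01$. Theorem 8 bounds the advantage by $0.06$, so this event has planted probability less than $1/8$.

Even given $j$, the schedule and the past, a prediction is correct with probability at most $(1+\mu)/2$. Hence $W\le\mu T/2+N$, where $N$ is a sum of martingale differences with $\mathbb EN^2\le T/4$. Therefore
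$$\mathbb EW\le\frac{\mu T}{16}+\frac18\cdot\frac{\mu T}2+\frac{\sqrt T}2\le0.13\,\mu T .$$

Each round is active with probability at least $1/2$, so the state $|j\rangle\langle j|$ has expected loss at most $T/2-\mu T/4$. The expected regret is thus at least $0.12\,\mu T$. Fixing the inputs by averaging completes the proof. ∎
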